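# The Price of Certifying a Cloned Policy via Any $\ell_p$ Weight Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned by Behavior Cloning (BC) can be certified against observation attacks through a bound on its Lipschitz constant. Wu et al. (2025) obtain this bound by multiplying the $\ell_\infty$ norms of the weight matrices and the action dimension $m$, and they ask what other weight norms would achieve. We determine, up to a logarithmic factor, what any choice of $\ell_p$ norms can achieve. We allow any depth and width, a different exponent in each layer, and arbitrary vector-valued Lipschitz activations. Let the state dimension be $n$, let the attack be measured in $\ell_r$ with $2\le r\le\infty$, and put $k=\min\{m,r,\ln n\}$. Every 1-Lipschitz expert is represented by a network with certified constant $O(\sqrt k)$. We construct a 1-Lipschitz ReLU expert for which even imitation to constant accuracy requires a certified constant $\Omega(\sqrt k/\ln k)$. For $\ell_\infty$ attacks in sufficiently high state dimension, a second construction gives the exact order $\sqrt m$.

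## 1 Introduction

Behavior Cloning fits a policy to the state-action pairs of an expert. When the policy is deployed, its observations may be perturbed, a setting formalized by the State Adversarial Markov Decision Process (SA-MDP) of Zhang et al. (2020). Wu et al. (2025) bound the resulting loss of return in terms of the Lipschitz constant of the policy. For a network with $m$ outputs, 1-Lipschitz activations and Euclidean actions, they bound that constant by $m\prod_i\|W_i\|_\infty$. They note that this estimate is loose and can over-regularize the imitator, and they close by asking about other weight norms. Replacing $m$ by $\sqrt m$ is immediate, since $\|a\|_2\le\sqrt m\|a\|_\infty$. We study whether better norms and better architectures can remove the remaining loss.

Earlier work on norm-constrained networks follows two themes. The first identifies limitations of particular layers. With $\ell_\infty$ constraints, ReLU networks cannot represent the absolute value (Huster et al. 2018), and no elementwise activation allows the approximation of order statistics (Zhang et al. 2022). The second theme shows that suitable layers remove the loss. GroupSort networks approximate all scalar 1-Lipschitz functions (Anil et al. 2019). When both the input and the output are Euclidean, spectrally constrained networks approximate all vector-valued 1-Lipschitz maps (Goujon 2026; Murari et al. 2026). These universality results do not cover an $\ell_\infty$ attack on a policy with Euclidean actions.

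The closest obstruction comes from Banach space theory. By Grothendieck's theorem, a network with $\ell_\infty$ input that uses only $\ell_\infty$ and $\ell_2$ norms is Lipschitz 2-summing in the sense of Farmer and Johnson (2009). Pellegrino and Teixeira (2026) recently showed that a Lipschitz map from a $C(K)$ space to Hilbert space need not have this property. However, this obstruction does not address intermediate exponents, because an operator from $\ell_p$ to $\ell_2$ need not be 2-summing. Such exponents matter: one layer with $p=\ln n$ reduces the loss to $O(\sqrt{\ln n})$ for every expert (Theorem 1 below).

**Technical Contributions** We prove a lower bound that holds for all depths, widths, Lipschitz activations and sequences of exponents. It matches the upper bound $O(\sqrt k)$ within a factor $\ln k$, simultaneously in the action dimension, the state dimension and the attack norm (Theorem 2). We then remove the logarithm for $\ell_\infty$ attacks in high state dimension, where the loss is $\Theta(\sqrt m)$ (Theorem 3). Both bounds hold at constant average imitation error, so they transfer to the robustness certificate of any nearly optimal policy (Corollary 4).

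## 2 Preliminaries

**Notation** For a map $f$ between coordinate spaces, $\|f\|_{p\to q}$ is its Lipschitz constant from $\ell_p$ to $\ell_q$. For a matrix this is the induced norm. The Euclidean unit ball is $\mathbb B$, and $\operatorname{clip}(t)=\max\{-1,\min\{t,1\}\}$. The letter $c$ denotes a positive absolute constant.

**SA-MDP** States lie in $\mathbb R^n$ with the $\ell_r$ metric, and actions lie in $\mathbb R^m$ with the $\ell_2$ metric. An adversary $\mu$ replaces the state $s$ by an observation with $\|\mu(s)-s\|_r\le\epsilon$. The performance drop of a deterministic policy is
$$\Theta(\pi)=\sup_s\big[V^\pi(s)-\inf_\mu V^{\pi\circ\mu}(s)\big].$$
Suppose that the discount is $\gamma$, the rewards lie in $[0,R_{\max}]$, and the rewards and transitions have Lipschitz constants $L_R$ and $L_P$. The certificate of Wu et al. (2025, Thm. 1) is
$$\Theta(\pi)\le\alpha K\epsilon,\qquad \alpha=\frac1{1-\gamma}\Big(L_R+\frac{\gamma R_{\max}}{1-\gamma}L_P\Big),\tag{1}$$
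where $K$ is any upper bound on $\|\pi\|_{r\to2}$.

**Behavior Cloning** Given an expert $\pi_E$ and a state distribution $\rho^E$, the imitation error is
$$\mathcal E(\pi)=\mathbb E_{s\sim\rho^E}\|\pi(s)-\pi_E(s)\|_2 .$$

**Layerwise Bound** We consider the following way of obtaining $K$.

**Definition 1.** A *network* is a composition $\pi=\sigma_M\circ W_M\circ\cdots\circ\sigma_1\circ W_1$, together with exponents $p_0=r$, $p_1,\dots,p_{M-1}\in[1,\infty]$ and $p_M=2$. The $W_i$ are matrices. The $\sigma_i$ are arbitrary Lipschitz maps between finite-dimensional coordinate spaces, and they may change the dimension. The *layerwise bound* of the network is
$$K=\prod_{i=1}^M\|W_i\|_{p_{i-1}\to p_i}\,\|\sigma_i\|_{p_i\to p_i}.$$

A map $\sigma_i$ may contain biases, sorting, residual connections or a whole subnetwork, and it is charged only its exact Lipschitz constant. Taking all hidden exponents equal to $\infty$ and appending an identity layer gives $K\le\sqrt m\prod_i\|W_i\|_\infty$ for the networks of Wu et al. For an affine expert, a single layer already makes $K$ exact.

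## 3 Behavior Cloning with a Layerwise Certified Network

### 3.1 What Other Weight Norms Can Achieve

We first give the upper bound. Throughout this section, $r\in[2,\infty]$ and $k=\min\{m,r,\ln n\}$.

**Theorem 1 (Upper Bound).** *Let $k\ge2$. Every $\pi_E:\mathbb R^n\to\mathbb R^m$ with $\|\pi_E\|_{r\to2}\le1$ is equal to a network with $K\le e\sqrt k$.*

**Remark 1.** The proof, in Appendix A.2, uses the classical embedding of $\ell_2$ into $\ell_p$ by random signs. Its activation depends on the expert, so it is not a practical architecture. It marks the limit of any lower bound that is valid for all activations.

### 3.2 What No Weight Norms Can Achieve

Our main result shows that Theorem 1 is nearly optimal.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,k_0>0$ such that the following holds whenever $k\ge k_0$. There exist an expert $\pi_E:\mathbb R^n\to\mathbb B\subset\mathbb R^m$ with $\|\pi_E\|_{r\to2}\le1$ and a compactly supported $\rho^E$ such that every network with $\mathcal E(\pi)\le1/4$ has*
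$$K\ge c\,\frac{\sqrt k}{\ln k}.$$
*The expert is computed by a ReLU network of size polynomial in $n$.*

**Remark 2.** The proof is in Appendix A.4. The state consists of a large table and an encoded list of addresses. The addressed entries store clipped linear measurements of a vector $y\in\mathbb R^d$, and the expert reads them to estimate $y$.

Every network can be cut, at constant cost, at a layer whose exponent is of order $d$. Such a layer barely responds to a table entry whose address has been erased, and erasing a small fraction of the addresses barely moves the state. The few measurements that change unusually fast with $y$ can therefore be discarded. This makes the layer approximately $O(\sqrt{\ln d})$-Lipschitz in $y$. Recovering $y$ from it then costs a factor $\sqrt{d/\ln d}$.

With more state coordinates, the logarithm disappears.

**Theorem 3 (Sharp Dependence on the Action Dimension).** *Let $r=\infty$ and $m\ge3$. There exist $n$, an expert $\pi_E:\mathbb R^n\to\mathbb B\subset\mathbb R^m$ with $\|\pi_E\|_{\infty\to2}\le1$, and a finitely supported $\rho^E$ such that every network with $\mathcal E(\pi)\le1/4$ has $K\ge c\sqrt m$.*

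**Remark 3.** The proof is in Appendix A.5. Approximating each action coordinate separately by an $\ell_\infty$-constrained GroupSort network gives $K\le\sqrt m$ at any positive accuracy on a compact set (Anil et al. 2019). Theorem 3 says that, in the worst case, no network of Definition 1 improves on this method by more than a constant factor.

Finally, we express the two bounds in terms of the certificate (1).

**Corollary 4 (Robustness Certificate).** *In the setting of Theorem 2 or 3, there is a Lipschitz SA-MDP with action space $\mathbb B$ in which $\pi_E$ is optimal and $\Theta(\pi_E)\le\alpha\epsilon$. For every network policy that earns at least $7/8$ of the optimal expected return without attack, the certificate $\alpha K\epsilon$ is at least $c\,\alpha\epsilon\sqrt k/\ln k$ or $c\,\alpha\epsilon\sqrt m$, respectively.*

## 4 Discussion

For Euclidean attacks, layerwise certification costs nothing in expressive power (Goujon 2026). We have shown that its cost grows like $r^{1/2-o(1)}$ with the attack exponent, until it is capped by the action dimension or the logarithm of the state dimension. Additional depth, new activations and other $\ell_p$ weight norms cannot remove this cost.

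A factor $\ln k$ remains between Theorems 1 and 2. Our constants are also small, so the bounds are asymptotic and do not constrain low-dimensional benchmarks. Finally, the results concern certificates that assign one $\ell_p$ norm to each layer. The expert of Theorem 2 is itself certified by using the $\ell_2$ norm on some hidden coordinates and the $\ell_\infty$ norm on others. This suggests mixed norms within a layer as a direction for tighter certificates.

## A Technical Proofs

### A.1 Preliminary

We use four published results. Below, $\zeta$ is a vector of independent uniform signs. Absolute values and powers of vectors are taken coordinatewise.

**Fact 1 (Khintchine's inequality and cotype; Diestel et al. 1995, Szarek 1976).** For $2\le p<\infty$, we have $(\mathbb E|\langle\zeta,a\rangle|^p)^{1/p}\le\sqrt p\,\|a\|_2$. For $1\le p<\infty$, $t\ge\max\{p,2\}$ and finitely many vectors $v_i$,
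$$\Big(\sum_i\|v_i\|_p^t\Big)^{1/t}\le C_p\max_\zeta\Big\|\sum_i\zeta_iv_i\Big\|_p,$$
where $C_p=1$ for $p\ge2$ and $C_p=\sqrt2$ for $p<2$.

**Fact 2 (Little Grothendieck theorem; Diestel et al. 1995).** For compatible matrices $T$ and $A$, the Frobenius norm satisfies $\|TA\|_F\le\sqrt{\pi/2}\,\|T\|_{\infty\to2}\|A\|_{2\to\infty}$.

**Fact 3 (Pisier 1986).** Let $t\ge1$, and let $T$ be a linear map from $\mathbb R^w$ to a normed space. Suppose that $(\sum_i\|Tx_i\|^t)^{1/t}\le C\|\sum_i|x_i|\|_\infty$ for all finite families $(x_i)$. Then there is a probability measure $\beta$ on $\{1,\dots,w\}$ such that, for all $x$,
$$\|Tx\|\le t^{1/t}C\,\|x\|_{L_1(\beta)}^{1/t}\|x\|_\infty^{1-1/t}.$$

**Fact 4 (Lubotzky et al. 1988).** For each prime $a\equiv1\pmod4$, there are finite $(a+1)$-regular graphs of arbitrarily large girth whose adjacency operator has norm at most $2\sqrt a$ on mean-zero functions.

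### A.2 Upper Bound

*Proof of Theorem 1.* In both cases below, $M=2$ and $\sigma_2$ is the identity.

If $k=m$, take $p_1=r$, $W_1=I$, $\sigma_1=\pi_E$ and $W_2=I$. Since $r\ge2$, we have $\|\pi_E\|_{r\to r}\le1$ and $\|W_2\|_{r\to2}\le\sqrt m$.

Otherwise put $p_1=p=\min\{r,\ln n\}=k$. Take $W_1=I$, so that $\|W_1\|_{r\to p}=n^{1/p-1/r}\le e$. Define
$$\sigma_1(s)=2^{-m/p}\big(\langle\zeta,\pi_E(s)\rangle\big)_{\zeta\in\{\pm1\}^m},\qquad W_2v=2^{m/p}\,\mathbb E_\zeta[\zeta\,v_\zeta].$$
Then $W_2\sigma_1=\pi_E$. Fact 1 and $\|\cdot\|_r\le\|\cdot\|_p$ give $\|\sigma_1\|_{p\to p}\le\sqrt p$. By Bessel's inequality, $\|W_2v\|_2\le2^{m/p}(\mathbb Ev_\zeta^2)^{1/2}\le\|v\|_p$. ∎

### A.3 Cutting a Network and Bounding Its Second Half

Both lower bounds use the next two lemmas. The first follows the factorization method of Maurey (1974). We include the proof because the constant must not depend on the exponents.

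**Lemma 1.** *Let $d\ge3$, and let $\pi:\mathbb R^n\to\mathbb R^d$ be a network with $p_0=\infty$ and layerwise bound $K$. Then $\pi=\psi\circ F$, where $\|F\|_{\infty\to q}\le1$ and $\|\psi\|_{q\to2}\le5K$ for some $q\in[d,2d]$.*

*Proof.* If some $p_i$ lies in $[d,2d]$, cut the network there and rescale. Otherwise, since $p_0=\infty$ and $p_M=2$, some weight matrix $W$ goes from an exponent $p>2d$ to an exponent $p'<d$. Put $q=2d$ and normalize $\|W\|_{p\to p'}=1$. It suffices to write $W=W'D$ with $\|D\|_{p\to q}\le1$ and $\|W'\|_{q\to p'}\le5$.

First consider any matrix $T$ with $\|T\|_{\infty\to p'}\le1$. By Fact 1, it satisfies the hypothesis of Fact 3 with $t=d$ and $C=\sqrt2$. Let $\beta$ be the resulting measure. Writing $x=\int_0^\infty\operatorname{sign}(x)\mathbf 1_{|x|>\tau}\,d\tau$ and using Markov's inequality, we get
$$\|Tx\|_{p'}\le\sqrt2\,d^{1/d}\int_0^\infty\beta(|x|>\tau)^{1/d}d\tau\le\sqrt2\,d^{1/d}\int_0^\infty\min\Big\{1,\frac{\|x\|_{L_q(\beta)}^2}{\tau^2}\Big\}d\tau\le5\|x\|_{L_q(\beta)}.$$

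Now take finitely many vectors $x_i$, not all zero, and put $a=(\sum_i|x_i|^q)^{1/q}$. Apply the last estimate to $T=W\operatorname{diag}(a)/\|a\|_p$ and the vectors $x_i/a$, with $0/0=0$. Summing $q$-th powers gives
$$\sum_i\|Wx_i\|_{p'}^q\le5^q\|a\|_p^q=5^q\max_{\nu\in\mathcal V}\sum_i\langle\nu,|x_i|^q\rangle,$$
where $\mathcal V$ is the nonnegative part of the unit ball of the dual of $\ell_{p/q}$. By homogeneity, the inequality also holds with nonnegative weights on the $x_i$. The minimax theorem and the compactness of $\mathcal V$ therefore give a single $\nu\in\mathcal V$ such that
$$\|Wx\|_{p'}^q\le5^q\langle\nu,|x|^q\rangle\quad\text{for all }x.$$

Let $D=\operatorname{diag}(\nu^{1/q})$. Hölder's inequality gives $\|D\|_{p\to q}\le1$, and we have $\|Wx\|_{p'}\le5\|Dx\|_q$. Thus $W'=WD^+$ has the required properties, where $D^+$ is the pseudoinverse. ∎

The second lemma linearizes an approximate factorization of the identity, an idea due to Lindenstrauss (1964) and Johnson and Lindenstrauss (1984). The smoothing step is that of Begun (1999).

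**Lemma 2.** *Let $q\ge d\ge2$, and let $G:2\mathbb B\to\mathbb R^w$ be a Borel map on the ball of radius 2 in $\mathbb R^d$ such that*
$$\|G(y)-G(y')\|_q\le\lambda\|y-y'\|_2+\kappa\quad\text{for all }y,y'.$$
*If $\psi:\mathbb R^w\to\mathbb R^d$ has $\|\psi\|_{q\to2}\le1$ and $y$ is uniform on the unit sphere, then*
$$\mathbb E\langle\psi(G(y)),y\rangle\le\frac{14\lambda}{\sqrt d}+7d\kappa .$$

*Proof.* We start with matrices $A\in\mathbb R^{w\times d}$ and $T\in\mathbb R^{d\times w}$. Let $a_i$ be the rows of $A$, and let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Since $\|a_i\|_2\le2\max_{v\in\mathcal N}|\langle a_i,v\rangle|$,
$$\sum_i\|a_i\|_2^q\le2^q\sum_{v\in\mathcal N}\|Av\|_q^q\le10^q\|A\|_{2\to q}^q .$$
Hence $A=DA'$, where $D=\operatorname{diag}(\|a_i\|_2)$ satisfies $\|D\|_{\infty\to q}\le10\|A\|_{2\to q}$ and $\|A'\|_{2\to\infty}\le1$. Fact 2, applied to $TD$ and $A'$, gives
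$$|\operatorname{tr}(TA)|\le\sqrt d\,\|TA\|_F\le13\sqrt d\,\|T\|_{q\to2}\|A\|_{2\to q}.\tag{2}$$

Next put $\varrho=d^{-1/2}$. For $\|y\|_2\le2-\varrho$, let $\bar G(y)$ be the average of $G$ over $y+\varrho\mathbb B$. Then $\|\bar G(y)-G(y)\|_q\le\lambda\varrho+\kappa$.

Fix a unit vector $v$, and write $l(x)=(\varrho^2-\|x\|_2^2)^{1/2}$ for $x\in v^\perp\cap\varrho\mathbb B$. Integration along chords parallel to $v$ gives, for $t>0$,
$$\bar G(y+tv)-\bar G(y)=\frac1{\operatorname{vol}_d(\varrho\mathbb B)}\int_{v^\perp\cap\varrho\mathbb B}\int_0^t\Big[G\big(y+x+(\tau+l(x))v\big)-G\big(y+x+(\tau-l(x))v\big)\Big]d\tau\,dx .$$
The integrand has norm at most $2\lambda l(x)+\kappa$, and $\int2l(x)\,dx=\operatorname{vol}_d(\varrho\mathbb B)$. The ball contains the double cone over its central section, so $\operatorname{vol}_d(\varrho\mathbb B)\ge(2\varrho/d)\operatorname{vol}_{d-1}(v^\perp\cap\varrho\mathbb B)$. Therefore
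$$\|\bar G\|_{2\to q}\le\lambda+\tfrac12\kappa d^{3/2}.$$

Mollification does not increase Lipschitz constants and converges uniformly, so we may treat $\psi$ and $\bar G$ as smooth. The divergence theorem, the chain rule and (2) give
$$\mathbb E\langle\psi(\bar G(y)),y\rangle=\frac1d\,\mathbb E_{x\sim\mathrm{Unif}(\mathbb B)}\operatorname{tr}\big(D\psi(\bar G(x))\,D\bar G(x)\big)\le\frac{13\lambda}{\sqrt d}+\frac{13}2d\kappa .$$
Replacing $\bar G$ by $G$ adds at most $\lambda/\sqrt d+\kappa$. ∎

### A.4 Lower Bound in All Three Parameters

We first show that a map into $\ell_q$ barely responds to one randomly located entry of a long vector. This is an elementary instance of the phenomenon behind metric cotype (Mendel and Naor 2008).

**Lemma 3.** *Let $2\le q<\infty$, and let $F:\mathbb R^B\to\mathbb R^w$ satisfy $\|F\|_{\infty\to q}\le1$. Let $x\in[-1,1]^B$ and $b\in\{1,\dots,B\}$ be uniform and independent. Write $x^{b\to a}$ for $x$ with its $b$-th entry replaced by $a$. Then, for all $a,a'\in[-1,1]$,*
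$$\big(\mathbb E\|F(x^{b\to a})-F(x^{b\to a'})\|_q^q\big)^{1/q}\le2B^{-1/q}.$$

*Proof.* By mollification, assume that $F$ is smooth. Fact 1, applied to the columns of the Jacobian, gives $\sum_{i=1}^B\|\partial_iF\|_q^q\le1$ at every point. The difference in the statement has norm at most $2\,\mathbb E_t\|\partial_bF(x^{b\to t})\|_q$, where $t$ is uniform on $[-1,1]$. The point $x^{b\to t}$ is uniform on the cube and independent of $b$. By Jensen's inequality, the $q$-th moment is therefore at most $2^q/B$. ∎

#### Construction of the expert

Fix an integer $d\ge5$ and put
$$\lambda=4\sqrt{\ln d},\qquad J=d^{13},\qquad B=d^{42d}.$$
Let $Y\subset2\mathbb B\subset\mathbb R^d$ be a $d^{-2}$-net of $2\mathbb B$ with $|Y|\le(1+4d^2)^d\le d^{3d}$.

**Lemma 4.** *There are vectors $g_1,\dots,g_J\in\mathbb R^d$ of length $\sqrt d$ with $\sum_jg_jg_j^\top=JI$ such that, for all $y,y'\in Y$, the set*
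$$\mathcal I(y,y')=\{j:|\langle g_j,y-y'\rangle|>\lambda\|y-y'\|_2\}$$
*has at most $2d^{-5}J$ elements.*

*Proof.* Take $d^{12}$ independent Haar-random orthonormal bases and multiply their vectors by $\sqrt d$. The first two properties always hold.

Fix $y\ne y'$. By the spherical cap bound, each index belongs to $\mathcal I(y,y')$ with probability at most $2e^{-\lambda^2/2}\le d^{-5}$. The fractions of such indices in the different bases are independent and lie in $[0,1]$. By Hoeffding's inequality, their average exceeds $2d^{-5}$ with probability at most $e^{-2d^2}$. A union bound finishes the proof, since $d^{6d}e^{-2d^2}<1$ for $d\ge5$. ∎

Let $N$ be the least power of two with $N\ge JB$. Choose distinct rows $h_{jb}\in\{\pm1\}^N$ of a Hadamard matrix, for $1\le j\le J$ and $1\le b\le B$. A state is a pair $s=(z,x)$, consisting of an address vector $z\in\mathbb R^N$ and a table $x\in\mathbb R^{J\times B}$. Its dimension is $n_0=N+JB\le d^{45d}$. Define
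$$\theta_{jb}(z)=\frac{\sqrt J}N\langle h_{jb},z\rangle,\qquad o_j(s)=\operatorname{clip}\Big(\max_b\min\{|\theta_{jb}(z)|-1,\;x_{jb}\}\Big),\qquad\pi_E(s)=\frac1{2J}\sum_jo_j(s)g_j .$$
These operations form a ReLU network of size polynomial in $n_0$.

Orthogonality of the rows gives $\|\theta(z)\|_2\le\sqrt{J/N}\,\|z\|_2\le\sqrt J\|z\|_\infty$. Also,
$$|o_j(s)-o_j(s')|\le\max_b|\theta_{jb}(z-z')|+\|x-x'\|_\infty,$$
where the last norm is entrywise. Hence $\|o\|_{\infty\to2}\le2\sqrt J$. Since $\|\sum_ja_jg_j\|_2\le\sqrt J\|a\|_2$ for every $a$, it follows that $\|\pi_E\|_{\infty\to2}\le1$ and $\|\pi_E(s)\|_2\le1/2$.

#### Construction of the state distribution

Let $\omega=(b,\zeta,x)$ consist of independent uniform addresses $b_j\in\{1,\dots,B\}$, signs $\zeta_j$ and entries $x_{jb}\in[-1,1]$. For $u\in[-1,1]^J$, let $x[u]$ be the table obtained by writing $u_j$ at position $(j,b_j)$ for every $j$. For a set $\mathcal I$ of rows, put
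$$z_{\mathcal I}=\frac2{\sqrt J}\sum_{j\in\mathcal I}\zeta_jh_{jb_j},\qquad z=z_{\{1,\dots,J\}}.$$
For $y\in\mathbb R^d$, put
$$u_j(y)=\operatorname{clip}\langle g_j,y\rangle,\qquad s_\omega(y)=\big(z,\;x[u(y)]\big).$$
We let $\rho^E$ be the law of $s_\omega(y)$, where $y$ is uniform on the unit sphere and independent of $\omega$.

At these states, $|\theta_{jb}|$ equals $2$ for $b=b_j$ and $0$ otherwise. Thus $o_j=u_j(y)$. Each $\langle g_j,y\rangle$ has the law of $\xi=\sqrt d\,y_1$, which satisfies $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Since $\xi\operatorname{clip}(\xi)\ge\xi^2-\frac4{27}\xi^4$, we obtain
$$\mathbb E\langle\pi_E(s_\omega(y)),y\rangle=\tfrac12\mathbb E[\xi\operatorname{clip}(\xi)]\ge\tfrac5{18}.\tag{3}$$

#### The key estimate

The map $y\mapsto s_\omega(y)$ has Lipschitz constant $\sqrt d$ from $\ell_2$ to $\ell_\infty$. After composition with a 1-Lipschitz map into $\ell_q$, this constant drops to $\lambda$, up to a small additive error.

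**Lemma 5.** *Let $q\in[d,2d]$ and $\|F\|_{\infty\to q}\le1$. There is a random variable $\kappa(\omega)\ge0$ with $\mathbb E\kappa\le9\lambda d^{-3/2}$ such that*
$$\|F(s_\omega(y))-F(s_\omega(y'))\|_q\le\lambda\|y-y'\|_2+\kappa(\omega)\quad\text{for all }y,y'\in2\mathbb B .$$

*Proof.* First fix $y,y'\in Y$ and put $\mathcal I=\mathcal I(y,y')$. This set does not depend on $\omega$. Let $\tilde u$ agree with $u(y)$ on $\mathcal I$ and with $u(y')$ elsewhere. We move between the two states in four steps:
$$(z,x[u(y)])\to(z,x[\tilde u])\to(z-z_{\mathcal I},x[\tilde u])\to(z-z_{\mathcal I},x[u(y')])\to(z,x[u(y')]).$$
By the definition of $\mathcal I$, the first step has $\ell_\infty$ length at most $\lambda\|y-y'\|_2$. The second and fourth steps have length $\|z_{\mathcal I}\|_\infty$. Let $\Delta_{y,y'}$ be the $\ell_q$ norm of the change in $F$ during the third step. Then
$$\|F(s_\omega(y))-F(s_\omega(y'))\|_q\le\lambda\|y-y'\|_2+2\|z_{\mathcal I}\|_\infty+\Delta_{y,y'}.\tag{4}$$

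*Erasing the addresses.* Given $b$, each coordinate of $z_{\mathcal I}$ is a sum of random signs whose squared coefficients add up to $4|\mathcal I|/J\le8d^{-5}$. We have $2N|Y|^2\le d^{52d}$, so the sub-Gaussian maximal inequality gives
$$\mathbb E\max_{y,y'\in Y}\|z_{\mathcal I(y,y')}\|_\infty\le\sqrt{16d^{-5}\cdot52\,d\ln d}\le8\lambda d^{-2}.\tag{5}$$

*Changing the entries whose addresses were erased.* Carry out the third step one row at a time. When row $j\in\mathcal I$ is changed, condition on all of $\omega$ except $b_j$ and the $j$-th row of $x$. The vector $z-z_{\mathcal I}$ does not depend on $b_j$, so it is fixed, as are the other rows of the table. Thus $F$ is a fixed 1-Lipschitz function of row $j$, and Lemma 3 applies.

Minkowski's inequality over the rows gives $(\mathbb E\Delta_{y,y'}^q)^{1/q}\le2JB^{-1/q}$. Since $d\le q\le2d$,
$$\mathbb E\max_{y,y'\in Y}\Delta_{y,y'}\le|Y|^{2/q}\cdot2JB^{-1/q}\le d^6\cdot2d^{13}\cdot d^{-21}=2d^{-2}.\tag{6}$$

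*Passing from the net to the ball.* The map $F\circ s_\omega$ is $\sqrt d$-Lipschitz. Replacing two points of $2\mathbb B$ by their nearest net points therefore adds at most $2d^{-2}(\sqrt d+\lambda)$ to (4). We may take
$$\kappa=2d^{-2}(\sqrt d+\lambda)+2\max_{y,y'\in Y}\|z_{\mathcal I(y,y')}\|_\infty+\max_{y,y'\in Y}\Delta_{y,y'}.$$
By (5) and (6), $\mathbb E\kappa\le2d^{-3/2}+(18\lambda+2)d^{-2}$. This is at most $9\lambda d^{-3/2}$ because $d\ge5$ and $\lambda\ge5$. ∎

*Proof of Theorem 2.* First consider the instance above, with $n=n_0$, $m=d$ and $r=\infty$. Let $\pi$ be a network with $\mathcal E(\pi)\le1/4$. By (3),
$$\mathbb E\langle\pi(s_\omega(y)),y\rangle\ge\tfrac5{18}-\tfrac14=\tfrac1{36}.$$
Write $\pi=\psi\circ F$ as in Lemma 1. For each $\omega$, apply Lemma 2 to $G=F\circ s_\omega$, using Lemma 5. Averaging over $\omega$ gives
$$\frac1{36}\le5K\Big(\frac{14\lambda}{\sqrt d}+7d\,\mathbb E\kappa\Big)\le\frac{385\,K\lambda}{\sqrt d}.$$
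Hence
$$K\ge c\sqrt{d/\ln d}.\tag{7}$$

For general $n,m,r$, choose $d=\lfloor k/(45\ln k)\rfloor$, which is at least 5 when $k_0$ is large enough. Then $d\le m$ and $n_0\le e^k$. In particular, $n_0\le n$ and $n_0^{1/r}\le e$.

Pad the states and actions with zeros, and let the expert ignore the added state coordinates. It remains 1-Lipschitz for $\ell_\infty$, and therefore also for $\ell_r$. Given a network for the padded instance, restrict its input to the first $n_0$ coordinates and project its output onto the first $d$ coordinates. The result is a network with $p_0=\infty$, no larger error, and layerwise bound at most $n_0^{1/r}K\le eK$. Now (7) gives $K\ge c\sqrt k/\ln k$, after decreasing $c$. ∎

### A.5 Sharp Dependence on the Action Dimension

We place the demonstrations on a graph that is both locally a tree and a good expander. The first property lets us extend the expert to all states. The second forces maps into $\ell_q$ to concentrate, as in Matoušek (1997).

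**Lemma 6.** *Let $X$ be a finite connected graph on $n$ vertices, with positive edge lengths and path metric $\operatorname{dist}$. Suppose that every cycle has length greater than 28. Let $\iota(v)=\operatorname{dist}(v,\cdot)\in\ell_\infty^n$ be its standard isometric embedding. For every 1-Lipschitz map $\phi$ from the vertices to $2\mathbb B$, there is a map $f:\mathbb R^n\to2\mathbb B$ with $f\circ\iota=\phi$ and $\|f\|_{\infty\to2}\le5$.*

*Proof.* Regard the edges as intervals and extend $\phi$ affinely along them. It remains 1-Lipschitz. For $s\in\mathbb R^n$, put $a_s(v)=\|s-\iota(v)\|_\infty$, and let $\delta(s)=\min_va_s(v)$ be attained at the vertex $v_s$. For a point $x$ of the metric graph, define
$$\Phi_s(x)=\max_v\,[\operatorname{dist}(x,v)-3a_s(v)],$$
where the maximum runs over vertices. Let $x_s$ be a minimizer of $\Phi_s$.

Since $\operatorname{dist}(v_s,v)\le\delta(s)+a_s(v)$, the term of $v$ is at most $\operatorname{dist}(x,v_s)+\delta(s)-2a_s(v)$. The term of $v_s$ equals $\operatorname{dist}(x,v_s)-3\delta(s)$. This has two consequences.

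- Only vertices with $a_s(v)\le2\delta(s)$ can attain the maximum. They lie within $3\delta(s)$ of $v_s$.
- We have $\Phi_s(v_s)\le-\delta(s)$, and hence $\operatorname{dist}(x_s,v_s)\le2\delta(s)$. In particular, $x_{\iota(v)}=v$.

Suppose that $\delta(s),\delta(s')\le1$ and $\|s-s'\|_\infty\le2$. Then $\operatorname{dist}(v_s,v_{s'})\le4$. Thus $x_s$, $x_{s'}$ and all vertices that can attain either maximum lie in the ball of radius 7 about $v_s$. By the assumption on cycles, this ball is an isometrically embedded tree.

For any $x\ne x_s$ in this tree, some vertex $v$ attaining $\Phi_s(x_s)$ satisfies $\operatorname{dist}(x,v)=\operatorname{dist}(x,x_s)+\operatorname{dist}(x_s,v)$. Otherwise a small move from $x_s$ toward $x$ would decrease $\Phi_s$. Hence $\Phi_s(x)\ge\Phi_s(x_s)+\operatorname{dist}(x,x_s)$, and the same holds for $s'$. Adding the two inequalities gives
$$2\operatorname{dist}(x_s,x_{s'})\le\Phi_s(x_{s'})-\Phi_s(x_s)+\Phi_{s'}(x_s)-\Phi_{s'}(x_{s'})\le6\|s-s'\|_\infty .$$

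If instead $\|s-s'\|_\infty>2$, we use $\|\phi(x_s)-\phi(x_{s'})\|_2\le4$. So $s\mapsto\phi(x_s)$ is 3-Lipschitz on the set $\{\delta\le1\}$. Since $\delta$ is 1-Lipschitz and $\|\phi\|_2\le2$, the map $f(s)=\max\{1-\delta(s),0\}\,\phi(x_s)$ is 5-Lipschitz on $\mathbb R^n$. ∎

*Proof of Theorem 3.* Let $\eta=m^{-2}$, and let $Y\subset2\mathbb B\subset\mathbb R^m$ be a finite $\eta$-net of $2\mathbb B$. Write $[y]$ for the net point nearest to $y$, with ties broken in a fixed order.

*The graph.* Choose a prime $a\equiv1\pmod4$ so large that
$$2\sqrt a+|Y|^2\le\tfrac12(a+1-|Y|^2).\tag{8}$$
Take a graph from Fact 4, with vertex set $V$. By Petersen's theorem, its edges split into $(a+1)/2$ spanning 2-regular subgraphs. Orienting their cycles gives permutations $\tau_i$ of $V$ such that each edge equals $\{v,\tau_i(v)\}$ for exactly one pair $(v,i)$.

Define a graph $X$ on $Y\times V$ as follows.

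- Assign a separate index $i$ to each unordered pair $\{y,y'\}\subset Y$, and order the pair arbitrarily. For every $v$, join $(y,v)$ to $(y',\tau_i(v))$ by an edge of length $\|y-y'\|_2$.
- For each unassigned index $i$, join every $(y,v)$ to $(y,\tau_i(v))$ by an edge of length $\eta$.

Let $P$ be the random walk operator on a fiber $\{y\}\times V$, and let $\Pi$ be averaging over $V$. The assigned permutations account for degree at most $|Y|^2$. Fact 4 and (8) therefore give $\|P-\Pi\|_{2\to2}\le1/2$. In particular, $X$ is connected.

The projection of $X$ onto $V$ maps distinct edges at a vertex to distinct edges. Every cycle of $X$ thus projects to a closed non-backtracking walk. By taking the girth in Fact 4 large enough, we ensure that all cycles of $X$ have length greater than 28.

*The expert.* Apply Lemma 6 to $\phi(y,v)=y$, and put $\pi_E(s)=\frac12f(2s/5)$. This map is 1-Lipschitz and takes values in $\mathbb B$. Let $\rho^E$ be the law of $s=\frac52\iota([y],v)$, where $y$ is uniform on the unit sphere and $v$ is independent and uniform on $V$. At these states $\pi_E(s)=[y]/2$. Hence every $\pi$ with $\mathcal E(\pi)\le1/4$ satisfies
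$$\mathbb E\langle\pi(s),y\rangle\ge\frac{1-\eta}2-\frac14\ge\frac18.\tag{9}$$

*The lower bound.* Write $\pi=\psi\circ F$ as in Lemma 1, with $q\in[m,2m]$. The map $H=F\circ(\frac52\iota)$ is $\frac52$-Lipschitz on $X$. For $y\in2\mathbb B$, put $G(y)=\mathbb E_vH([y],v)$. Any two fibers are joined by a perfect matching, so
$$\|G(y)-G(y')\|_q\le\tfrac52\big\|[y]-[y']\big\|_2\le\tfrac52\|y-y'\|_2+5\eta.\tag{10}$$

Let $t=2m\ge q$. The operator $P^t-\Pi$ has norm at most $2^{-t}$ on $L_2(V)$ and at most 2 on $L_\infty(V)$. By the Riesz–Thorin theorem, its norm on $L_q(V)$ is at most $2\cdot2^{-2t/q}\le1/2$. For a scalar function $\varphi$, the identity
$$\varphi-\Pi\varphi=(\varphi-P^t\varphi)+(P^t-\Pi)(\varphi-\Pi\varphi)$$
then gives $\|\varphi-\Pi\varphi\|_{L_q}\le2\|\varphi-P^t\varphi\|_{L_q}$.

Apply this to each coordinate of $H([y],\cdot)$ and sum the $q$-th powers. A walk of $t$ steps within a fiber has length $t\eta$, so
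$$\mathbb E_v\|H([y],v)-G(y)\|_q\le2\cdot\tfrac52\,t\eta=\frac{10}m.\tag{11}$$

Finally, combine (9) and (11) with Lemma 2, applied to (10):
$$\frac18\le5K\Big(\frac{10}m+\frac{35}{\sqrt m}+\frac{35}m\Big)\le\frac{400K}{\sqrt m}.$$
Thus $K\ge\sqrt m/3200$. ∎

### A.6 Robust Certificate

*Proof of Corollary 4.* Let the state space be a bounded box containing the support of $\rho^E$, and let the action space be $\mathbb B$. Draw the initial state and all later states independently from $\rho^E$, regardless of the actions. Define the reward by
$$R(s,a)=1-\tfrac12\|a-\pi_E(s)\|_2\in[0,1].$$
Then we may take $L_R=1/2$ and $L_P=0$, so $\alpha=1/(2(1-\gamma))$.

The expert earns reward 1 at every step, so it is optimal. An attack lowers each of its rewards by at most $\epsilon/2$, so $\Theta(\pi_E)\le\alpha\epsilon$.

Without attack, a policy $\pi$ has expected return $(1-\mathcal E(\pi)/2)/(1-\gamma)$. This is at least $7/8$ of the optimum exactly when $\mathcal E(\pi)\le1/4$. Theorems 2 and 3 now give the stated bounds on $\alpha K\epsilon$. ∎
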